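\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A high-probability guarantee for linear superiorization of Generalized Modular String-Averaging on random linear inequalities}
\author{Claude}
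\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantee problem of superiorization asks whether inserting objective-reducing steps into a feasibility-seeking algorithm lowers the objective value at its limit. This can fail, but Censor and Levy argued heuristically that it should hold with high probability in high dimension. We prove such a guarantee for linear objectives and random linear inequalities. The constraints are $m\le\alpha n$ half-spaces or hyperslabs in $\R^n$ which contain the unit ball and have independent, uniformly distributed normals; the ratio $\alpha$ is fixed but arbitrary. We consider Generalized Modular String-Averaging (GMSA) schemes with weights and relaxation parameters in $[\varepsilon,1]$, bounded nesting and repetitions, and an intermittent control. The starting point has norm $O(\sqrt n)$, and the step-sizes decay geometrically from a value between an arbitrary fixed negative power of $n$ and $O(\sqrt n)$. With probability tending to one, the following holds for all these choices simultaneously: for all but a fraction $e^{-\sqrt n}$ of the objective directions, the superiorized algorithm is strictly better than the unperturbed one, at every iteration and in the limit. For $\alpha<1$ we also obtain an asymptotically sharp bound on the gain. The main tool is a lower bound on traces of products of random projections which holds for all orders of the factors at once.
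\end{abstract}

\section{Introduction}\label{sec:intro}

String-averaging projection methods originate in the work of Censor, Elfving and Herman \cite{CEH}. Reich and Zalas \cite{RZ} allowed relaxations, convex combinations and compositions to be nested, and Barshad, Gibali and Reich \cite{BGR} developed this idea into the Generalized Modular String-Averaging (GMSA) procedure. Recently, Barshad and Censor \cite{BC} studied the strong convergence, the perturbation resilience and the superiorized version of the resulting algorithms.

The superiorization methodology, which goes back to Butnariu, Davidi, Herman and Kazantsev \cite{BDHK}, interlaces the iterations of a feasibility-seeking algorithm with summable steps that reduce an objective function. Its purpose is to arrive at a feasible point with a lower objective value than the one which the same algorithm would have reached without these steps. Whether it does so is known as the \emph{guarantee problem}. There is much numerical evidence in its favor; for linear objectives and linear inequalities see Censor \cite{Censor}.

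The available theory says considerably less. Censor and Zaslavski \cite{CZ15} proved a theorem of alternatives: either the limit is optimal, or the iterates are eventually strictly Fej\'er monotone with respect to the optimal set. Its GMSA version is \cite[Theorem 4.3]{BC}. These results do not compare the two limits. Barshad et al.\ \cite{BCMWW} identified a condition under which the comparison fails, and Barshad and Censor \cite{BC2} gave sufficient conditions for it for Dynamic String-Averaging in the inconsistent case.

Since there is no guarantee for every instance, Censor and Levy \cite{CL} proposed to explain the success of the method by concentration of measure. They followed each perturbation through the derivatives of the later projections and argued that in high dimension it is unlikely to be turned against the objective. Their argument is heuristic, because it treats quantities produced by the algorithm as if they were random and independent. In an actual run each constraint is visited many times, and whether it is violated at a given visit depends on all the data.

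In this paper we prove a guarantee of this kind for a natural random model. To our knowledge, no rigorous form of the prediction of \cite{CL} was available. We take $m\le\alpha n$ half-spaces or hyperslabs in $\R^n$ which contain the unit ball and have independent, uniformly distributed normals. The ratio $\alpha$ is fixed but arbitrary, so heavily overdetermined systems are included. The starting point has norm $O(\sqrt n)$, which is the scale on which a positive fraction of the constraints can be violated. The step-sizes decay geometrically, and the first one lies between $n^{-p}$ and $O(\sqrt n)$, for any fixed $p$. Theorem \ref{thm:main} states that, with high probability, superiorization with respect to $\phi(x)=\ip cx$ strictly improves every iterate and the limit, for all unit vectors $c$ outside a set of measure $e^{-\sqrt n}$. A single event serves all GMSA schemes with weights and relaxation parameters in $[\varepsilon,1]$, bounded nesting and repetitions, and an intermittent control. The algorithm is not modified, and the steps may be far too short to bring it near an optimal point.

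For $\alpha<1$, Theorem \ref{thm:under} shows that asymptotically at least the fraction $1-m/n$ of the total step length survives as a gain, and this fraction is sharp. Example \ref{ex:fail} shows that the randomness of the normals cannot be omitted from the main theorem. Over-relaxation and general convex objectives are not covered.

We share with \cite{CL} the use of derivatives and of concentration of measure. By the divergence theorem, the mean gain is an average of traces of products of linear projections, with factors selected by the algorithm. Instead of analyzing this selection, we bound the trace from below for all selections at once. This is possible because, for a bounded number of iterations, there are only $e^{O(n\log n)}$ selections, whereas a fixed deviation of a normalized trace has probability $e^{-\Omega(n^2)}$. The expected trace is close to the probability that a certain random stack is empty, and a coupling bounds that probability from below.

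The paper is organized as follows. Section \ref{sec:prelim} contains the algorithms and the known results which we need. The trace inequality is proved in Section \ref{sec:trace}. In Section \ref{sec:conv} we obtain a convergence rate for GMSA on random constraints which does not depend on the dimension. The guarantee is established in Section \ref{sec:guarantee}, and Section \ref{sec:apps} presents applications and limitations.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product and use the following notation:
\begin{itemize}
\item $\Id$ is the identity, $P_C$ is the metric projection onto a nonempty, closed and convex set $C$, and $d(x,C)$ is the distance from $x$ to $C$.
\item $\Sph$ is the unit sphere of $\R^n$, equipped with its uniform probability measure.
\item For a matrix $X$, $\|X\|$ is its operator norm and $|X|_{\max}$ is the largest absolute value of its entries.
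\item The numbers $\alpha,\rho>0$, $\mu\in(0,1)$, $\varepsilon\in(0,1]$ and the positive integers $h,q,s$ are fixed. We call them \emph{the parameters}.
\item $u\lesssim v$ means that $u\le Kv$, where $K$ depends only on the parameters. The dimension $n$ is always assumed to exceed a sufficiently large constant of the same kind.
\end{itemize}

Let $1\le m\le\alpha n$. Unless stated otherwise, $a_1,\dots,a_m$ are independent and uniformly distributed on $\Sph$. We denote by $A$ the matrix with these rows, and by $A_S$ its submatrix with rows indexed by $S$. Given nonempty closed intervals $I_1,\dots,I_m\subset\R$, bounded or not, put
\[
C_i:=\{x\in\R^n\mid \ip{a_i}{x}\in I_i\},\qquad C:=\bigcap_{i=1}^m C_i,\qquad U_i:=P_{C_i}.
\]
We study the following algorithm, in which the operators $T_k$ are built from the input operators $U_i$ as in Subsection \ref{subsec:gmsa}.

\begin{alg}[Linear superiorization]\label{alg}
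Given $x^0\in\R^n$, a vector $c$ with $\|c\|\le1$ and step-sizes satisfying
\begin{equation}\label{eq:steps}
\beta_0>0,\qquad 0\le\beta_k\le\beta_0\mu^k\quad(k\ge0),
\end{equation}
set $y^0:=x^0$ and
\[
w^k:=y^k-\beta_kc,\qquad y^{k+1}:=T_k(w^k).
\]
\end{alg}

We write $y^k(c)$ when the dependence on $c$ matters. The unperturbed iterates are $x^k:=y^k(0)$, and the limits are denoted by $y^\infty(c)$ and $x^\infty$. We also put $B:=\sum_{k\ge0}\beta_k\le\beta_0/(1-\mu)$. For $c\in\Sph$, this is \cite[Algorithm 4.1]{BC} with the objective $\phi(x)=\ip cx$, where $\beta_k$ is the sum of the inner step-sizes of iteration $k$.

\subsection{The modular string-averaging procedure}\label{subsec:gmsa}

We describe the procedure in terms of formal expressions.

\begin{defn}\label{def:scheme}
A \emph{module of height $0$} is an input operator $U_i$. A \emph{module of height at most $j+1$} is a module of height at most $j$, or is obtained from such modules by one of the following operations:
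\begin{enumerate}
\item a relaxation $(1-\lambda)\Id+\lambda V$ with $\lambda\in[\varepsilon,1]$;
\item a convex combination with weights in $[\varepsilon,1]$;
\item a composition of any finite length.
\end{enumerate}
The \emph{leaves} of a module are the occurrences of input operators in its fully written expression. If the leaf $\ell$ is an occurrence of $U_i$, its \emph{label} is $i(\ell):=i$.

A \emph{GMSA scheme} is a sequence $\{T_k\}_{k=0}^\infty$ of modules of height at most $h$ such that each $i\in\{1,\dots,m\}$ labels at most $q$ leaves of each $T_k$, and at least one leaf among any $s$ consecutive modules $T_k$.
\end{defn}

When a module is evaluated at a point $x$, each leaf $\ell$ receives a point $x_\ell$ and returns $x_\ell-r_\ell a_{i(\ell)}$, where $|r_\ell|=d(x_\ell,C_{i(\ell)})$. We call $r:=(r_\ell)_\ell$ the \emph{residual vector}, and we say that $\ell$ is \emph{active} if $r_\ell\ne0$.

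\begin{lem}\label{lem:module}
A module $V$ of height at most $j$ is nonexpansive and fixes each point of $C$. If $r$ is its residual vector at $x$, then:
\begin{enumerate}
\item $\|V(x)-z\|^2\le\|x-z\|^2-\varepsilon^j\|r\|^2$ for each $z\in C$;
\item $V(x)=x-\sum_\ell\omega_\ell r_\ell a_{i(\ell)}$ for some $\omega_\ell\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
All the assertions hold for a metric projection, and we argue by induction on $j$. In a composition, the decrements in (i) and the displacements in (ii) add up. In a relaxation or a convex combination they are multiplied by numbers in $[\varepsilon,1]$ and added; for (i) we use the convexity of $\|\cdot-z\|^2$. Nonexpansiveness and the fixed points are preserved by all three operations.
\end{proof}

\subsection{Probabilistic results which we use}

\begin{thm}[{Concentration on products of spheres; see \cite[Chapters 2 and 5]{Ledoux}}]\label{thm:conc}
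Let $n\ge4$, let $j\ge1$ and let $f:\Sph^j\to\R$ be $L$-Lipschitz with respect to the Euclidean metric of $\R^{nj}$, where $\Sph^j$ is the product of $j$ copies of $\Sph$. Then, for each $t>0$, the event $f>\E f+t$ has probability at most $\exp(-nt^2/(4L^2))$.
\end{thm}

\begin{thm}[{\cite[Theorem II.13]{DS}}]\label{thm:DS}
Let $g_1,\dots,g_j$ be independent standard Gaussian vectors in $\R^n$ and let $t>0$. With probability at least $1-2e^{-t^2/2}$, each unit vector $\lambda\in\R^j$ satisfies
\[
\Big|\,\Big\|\sum_{i=1}^j\lambda_ig_i\Big\|-\sqrt n\,\Big|\le\sqrt j+t.
\]
\end{thm}

\begin{thm}[{Efron--Stein inequality; see \cite[Chapter 3]{BLM}}]\label{thm:ES}
If a function of $m$ independent random variables changes by at most $b$ whenever one variable is changed, then its variance is at most $mb^2$.
\end{thm}

\section{The traces of products of random projections}\label{sec:trace}

Put $Q_i:=\Id-a_ia_i^T$ and $\nu:=1/n$. A \emph{word} is a finite sequence $\mathbf i=(i_1,\dots,i_N)$ in $\{1,\dots,m\}$. Its \emph{multiplicity} $M$ is the largest number of occurrences of one index, so that $N\le\alpha nM$. We write
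\[
Q_{\mathbf i}:=Q_{i_N}\cdots Q_{i_1},\qquad N_S:=|\{t\mid i_t\notin S\}|\quad\text{for }S\subset\{1,\dots,m\}.
\]
Until Theorem \ref{thm:trace}, a nonempty word is fixed. We show that the expected normalized traces of its partial products approximately solve a matrix equation, that this equation is stable, and that it has an exact solution whose entries are probabilities. The comparison is motivated by Voiculescu's asymptotic freeness \cite{Voi}, and the stability argument is in the spirit of Helton, Rashid Far and Speicher \cite{HRS}. No result of free probability is needed.

\subsection{A matrix equation and its stability}

Let $\cK$ be the set of lower triangular $N\times N$ matrices $X$ with unit diagonal such that
\[
|w|_X^2:=\ip w{Xw}\ge\tfrac12\|w\|^2\quad\text{for all }w\in\R^N.
\]
The sets $\{t\mid i_t=i\}$ are called \emph{blocks}. The matrix $\cE(X)$ is obtained from $X$ by keeping the entries $X(t,u)$ with $i_t=i_u$ and replacing all others by zero. Define $D$ by $(Dx)_t:=x_t-x_{t-1}$, where $x_0:=0$. For $X\in\cK$, put
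\[
F(X):=\big((1-\nu)D+\nu X^{-1}\big)^{-1},
\]
which is again lower triangular with unit diagonal.

\begin{lem}\label{lem:K}
The following assertions hold:
\begin{enumerate}
\item If $X\in\cK$, then $|X|_{\max}\le1$, $\|X^{-1}\|\le2$, $\cE(X)\in\cK$ and $F(X)\in\cK$.
\item Let $H_1,\dots,H_N$ be linear operators of norm at most one on a real Hilbert space, and let $\xi_1,\dots,\xi_N$ be unit vectors. The lower triangular matrix with entries $X(t,u):=\ip{H_t\cdots H_{u+1}\xi_u}{\xi_t}$, $u\le t$, belongs to $\cK$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The matrix $X+X^T-\Id$ is positive semidefinite with unit diagonal, which gives $|X|_{\max}\le1$. The next two assertions are immediate from the definition. Given $w$, put $x:=F(X)w$ and $v:=X^{-1}x$, so that $w=(1-\nu)Dx+\nu v$. Since $\|\Id-D\|\le1$, we have $\ip{Dx}x\ge\frac12\|Dx\|^2$. Hence
\begin{equation}\label{eq:energy}
\ip w{F(X)w}=(1-\nu)\ip{Dx}x+\nu|v|_X^2\ge\tfrac12(1-\nu)\|Dx\|^2+\nu|v|_X^2.
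\end{equation}
By $|v|_X^2\ge\frac12\|v\|^2$ and convexity, the right-hand side is at least $\frac12\|w\|^2$.

(ii) Given $w$, let $z_0:=0$ and $z_t:=H_tz_{t-1}+w_t\xi_t$. Then $\ip{z_t}{\xi_t}=(Xw)_t$ and
\[
\|z_{t-1}\|^2\ge\|z_t-w_t\xi_t\|^2=\|z_t\|^2-2w_t(Xw)_t+w_t^2.
\]
Summation over $t$ gives $2\ip w{Xw}\ge\|w\|^2$.
\end{proof}

\begin{lem}\label{lem:stable}
Let $X,Y\in\cK$ satisfy $X=\cE(X)$ and $Y=\cE(F(Y))$, and put $\zeta:=\|X-\cE(F(X))\|$. If $\zeta\le1/8$ and $\nu\le1/(16M)$, then
\[
|F(X)-F(Y)|_{\max}\le32M\zeta.
\]
\end{lem}

\begin{proof}
Let $w$ be supported in one block, and define $x$ and $v$ as in the previous proof. We have
\[
(1-\nu)\|Dx\|^2\ge\|w-\nu v\|^2\ge\tfrac12\|w\|^2-\nu^2\|v\|^2\ge\tfrac12\|w\|^2-2\nu^2|v|_X^2.
\]
Moreover, $\ip w{F(X)w}=\ip w{\cE(F(X))w}\le|w|_X^2+\zeta\|w\|^2$, and $|w|_X^2\le M\|w\|^2$ because a block has at most $M$ elements. Therefore \eqref{eq:energy} yields
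\[
(1-\nu)\nu|v|_X^2\le|w|_X^2-\tfrac18\|w\|^2\le\Big(1-\frac1{8M}\Big)|w|_X^2.
\]
Since $\nu\le1/(16M)$, it follows that
\begin{equation}\label{eq:contract}
\nu\,|X^{-1}F(X)w|_X^2\le\Big(1-\frac1{16M}\Big)|w|_X^2.
\end{equation}
The same computation proves \eqref{eq:contract} for $Y$. With $D^T$ and $X^T$ in place of $D$ and $X$, it also proves \eqref{eq:contract} with $(F(X)X^{-1})^Tw$ in place of $X^{-1}F(X)w$.

Let $\Delta$ be the least constant such that $|\ip{(X-Y)w}{w'}|\le\Delta|w|_Y|w'|_X$ for all $w$ and $w'$. The identity
\[
F(X)-F(Y)=\nu F(X)X^{-1}(X-Y)Y^{-1}F(Y)
\]
shows that, whenever each of $w$ and $w'$ is supported in a single block,
\begin{equation}\label{eq:diff}
|\ip{(F(X)-F(Y))w}{w'}|\le\Big(1-\frac1{16M}\Big)\Delta\,|w|_Y|w'|_X.
\end{equation}
As $X$ and $Y$ are block diagonal, $\Delta$ is attained at vectors $w,w'$ supported in one and the same block. For such vectors, $\ip{(X-Y)w}{w'}$ and $\ip{(F(X)-F(Y))w}{w'}$ differ by at most $\zeta\|w\|\|w'\|\le2\zeta|w|_Y|w'|_X$. Thus $\Delta\le(1-1/(16M))\Delta+2\zeta$, that is, $\Delta\le32M\zeta$. It remains to apply \eqref{eq:diff} to coordinate vectors, for which both norms equal one.
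\end{proof}

\subsection{The stack process}

Consider a finite stack of tokens with labels in $\{1,\dots,m\}$. Step $t$, where $1\le t\le N$, has two phases. First, tokens are removed from the top for as long as the top token has the label $i_t$. Then $\gamma_t$ new tokens with the label $i_t$ are put on top. Here the numbers $\gamma_t$ are independent, and $\gamma_t=j$ with probability $(1-\nu)\nu^j$, $j\ge0$.

A token is removed at step $t$ exactly when it and all tokens above it have the label $i_t$. In particular, \emph{the fate of a token does not depend on what lies below it}. We say that the stack is \emph{clear at $t$} if it is empty after the first phase of step $t$. For $u\le t$, let $\Gamma(t,u)$ be the probability that a stack which is clear at $u$ is clear at $t$. For $u>t$, put $\Gamma(t,u):=0$.

\begin{lem}\label{lem:stack}
The following assertions hold:
\begin{enumerate}
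\item $\Gamma\in\cK$ and $\Gamma=F(\cE(\Gamma))$.
\item $\Gamma(N,1)\ge(1-\nu|S|)(1-\nu)^{N_S}$ for each $S\subset\{1,\dots,m\}$ with $|S|<n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi$ be the measure which gives the mass $\nu^j$ to each stack of $j$ tokens. For a label $i$, partition the stacks into classes according to what remains after the top tokens with the label $i$ have been removed. Each class has finite mass, and a step with the label $i$ resamples the stack within its class, proportionally to $\pi$. Hence this step preserves $\pi$, and its transition operator $\Pi_i$ is an orthogonal projection in $\ell^2(\pi)$.

(i) Let $\xi_t$ be $\sqrt{1-\nu}$ times the indicator of the class of the empty stack for the label $i_t$. This is a unit vector, and
\[
\Gamma(t,u)=\ip{\xi_u}{\Pi_{i_{u+1}}\cdots\Pi_{i_t}\xi_t}=\ip{\Pi_{i_t}\cdots\Pi_{i_{u+1}}\xi_u}{\xi_t}.
\]
So $\Gamma\in\cK$ by Lemma \ref{lem:K}(ii).

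Suppose that the stack is clear at $u$. Let $f(v,u)$ be the probability that $v$ is the first time after $u$ at which $i_v=i_u$ and the stack is clear. By the Markov property, $\cE(\Gamma)=\Id+\cE(\Gamma)f$, and hence $\cE(\Gamma)^{-1}=\Id-f$.

With probability $1-\nu$ we have $\gamma_u=0$, and then the stack is clear at $u+1$. Otherwise there is a bottom token with the label $i_u$. Conditionally on $\gamma_u\ge1$, the number $\gamma_u-1$ has the original geometric law. So the tokens above the bottom one evolve as a copy of a stack which is clear at $u$. The bottom token is therefore removed at time $v$ with conditional probability $f(v,u)$, and that is the first time after $u$ at which the whole stack is clear. Consequently, for $t>u$,
\[
\Gamma(t,u)=(1-\nu)\Gamma(t,u+1)+\nu\sum_v\Gamma(t,v)f(v,u).
\]
In matrix form this reads $\Gamma\big((1-\nu)D+\nu(\Id-f)\big)=\Id$, as required.

(ii) Start with the empty stack. With probability $(1-\nu)^{N_S}$, no token is added at any step with $i_t\notin S$. Condition on this event. These steps then have no effect, and the remaining steps act on stacks with labels in $S$. The set of such stacks has $\pi$-mass $(1-\nu|S|)^{-1}$, so the normalized restriction of $\pi$ is a stationary law which gives the empty stack the probability $1-\nu|S|$.

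Run a second process from this stationary law, using the same numbers $\gamma_t$. Each added token has the same fate in both processes. Thus, if the second stack is empty after step $N$, then so is the first. The second stack is empty with probability $1-\nu|S|$, and a stack which is empty after step $N$ is clear at $N$.
\end{proof}

\subsection{The trace inequality}

For $1\le u\le t\le N$, put $\Phi(t,u):=Q_{i_t}\cdots Q_{i_{u+1}}$ and $G(t,u):=\nu\,\E\tr\Phi(t,u)$. For $u>t$, put $G(t,u):=0$.

\begin{lem}\label{lem:mean}
We have $|G-\Gamma|_{\max}\lesssim M^6/\sqrt n$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:K}(ii) in the space of random $n\times n$ matrices with the inner product $\nu\,\E\tr(V^TW)$, taking $\xi_t=\Id$ and letting $H_t$ be left multiplication by $Q_{i_t}$. We obtain $G\in\cK$, and hence $X:=\cE(G)\in\cK$. Define a strictly lower triangular matrix by
\[
Z(t,u):=\E\ip{a_{i_t}}{\Phi(t-1,u)a_{i_t}}\qquad(u<t).
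\]
Then $|Z|_{\max}\le1$, and the definition of $Q_{i_t}$ gives
\begin{equation}\label{eq:DG}
DG=\Id-\nu Z.
\end{equation}

Fix an index $i$, write $a:=a_i$, and let $\Psi(t,u)$ be obtained from $\Phi(t,u)$ by omitting all factors $Q_i$. This matrix is independent of $a$, and telescoping gives
\begin{equation}\label{eq:telescope}
\Phi(t,u)=\Psi(t,u)-\sum_{u<v\le t,\ i_v=i}\Psi(t,v)\,aa^T\,\Phi(v-1,u).
\end{equation}
In particular, $|\tr\Phi(t,u)-\tr\Psi(t,u)|\le M$. So changing one normal changes $\tr\Phi(t,u)$ by at most $2M$, and Theorem \ref{thm:ES} gives $\E|\nu\tr\Phi(t,u)-G(t,u)|\lesssim M/\sqrt n$. Given the other normals, $\ip a{\Psi(t,u)a}$ is a $2$-Lipschitz function of $a$ with mean $\nu\tr\Psi(t,u)$. By Theorem \ref{thm:conc}, its mean absolute deviation is $\lesssim1/\sqrt n$. Together, these estimates yield
\begin{equation}\label{eq:quad}
\E\,|\ip a{\Psi(t,u)a}-G(t,u)|\lesssim M/\sqrt n\qquad(u\le t).
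\end{equation}

Now let $u<t$ and choose $i=i_t$. Then $a^T\Phi(t,u)=0$, and \eqref{eq:telescope} implies that
\[
\ip a{\Psi(t,u)a}=\sum_{u<v\le t,\ i_v=i_t}\ip a{\Psi(t,v)a}\ip a{\Phi(v-1,u)a}.
\]
There are at most $M$ summands, and the second factor in each is bounded by one. Taking expectations and using \eqref{eq:quad}, we get
\[
XZ=G-\Id+W,\qquad\text{where }|W|_{\max}\lesssim M^2/\sqrt n.
\]
Combining this with \eqref{eq:DG} gives
\[
\big((1-\nu)D+\nu X^{-1}\big)G=\Id+\nu W',\qquad W':=\nu Z-\Id+X^{-1}-X^{-1}W.
\]
Each row and each column of $X^{-1}$ has at most $M$ nonzero entries, all bounded by $2$. Since $N\le\alpha nM$, each column of $W'$ has $\ell^1$-norm $\lesssim M^4\sqrt n$. As $|F(X)|_{\max}\le1$, we conclude that
\[
|G-F(X)|_{\max}=\nu|F(X)W'|_{\max}\lesssim M^4/\sqrt n.
\]
Therefore $\zeta:=\|X-\cE(F(X))\|=\|\cE(G-F(X))\|\lesssim M^5/\sqrt n$.

If $\zeta\le1/8$ and $\nu\le1/(16M)$, then Lemmata \ref{lem:stable} and \ref{lem:stack}(i), with $Y:=\cE(\Gamma)$, give $|F(X)-\Gamma|_{\max}\lesssim M^6/\sqrt n$, and the assertion follows. Otherwise $1\lesssim M^6/\sqrt n$, and the assertion holds because $|G-\Gamma|_{\max}\le2$.
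\end{proof}

The next theorem applies, in particular, to words which are chosen after the normals have been seen.

\begin{thm}\label{thm:trace}
There is a constant $K_*$, depending only on $\alpha$, such that the following holds with probability at least $1-e^{-n}$. For each word $\mathbf i$, of any multiplicity $M$, and each $S\subset\{1,\dots,m\}$ with $|S|<n$,
\begin{equation}\label{eq:trace}
\frac1n\tr Q_{\mathbf i}\ge\Big(1-\frac{|S|}n\Big)\Big(1-\frac1n\Big)^{N_S}-K_*M^6\sqrt{\frac{\log n}n}.
\end{equation}
\end{thm}

\begin{proof}
The inequality is trivial for the empty word. For a fixed nonempty word, $|\nu\,\E\tr Q_{\mathbf i}-G(N,1)|\le\nu$. By Lemmata \ref{lem:stack}(ii) and \ref{lem:mean}, it suffices to bound the deviation of $\nu\tr Q_{\mathbf i}$ below its mean.

For unit vectors $a$ and $a'$, the trace norm of $aa^T-a'a'^T$ is at most $2\|a-a'\|$. Replacing the normals $a_i$ by $a_i'$ thus changes $\nu\tr Q_{\mathbf i}$ by at most $2\nu M\sum_i\|a_i-a_i'\|$. So this function is $2M\sqrt{\alpha/n}$-Lipschitz on $\Sph^m$. By Theorem \ref{thm:conc}, it falls below its mean by more than $KM^{3/2}\sqrt{(\log n)/n}$ with probability at most
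\[
\exp\big(-K^2Mn\log n/(16\alpha)\big).
\]
There are at most $(m+1)^{mM}\le\exp(2\alpha Mn\log n)$ words of multiplicity $M$. For a sufficiently large $K$, the sum of these probabilities over all words and all $M\ge1$ is at most $e^{-n}$.
\end{proof}

\section{The convergence properties of GMSA on random constraints}\label{sec:conv}

We begin with a restricted isometry estimate of the kind used in compressed sensing \cite{CT}.

\begin{lem}\label{lem:rip}
There is a constant $K_0\ge1$, depending only on $\alpha$, such that with probability at least $1-2me^{-2\sqrt n}$,
\begin{equation}\label{eq:rip}
\|A_SA_S^T-\Id\|\le K_0(|S|/n)^{1/4}\quad\text{for each nonempty }S\subset\{1,\dots,m\}.
\end{equation}
On this event, $\|A\|\lesssim1$.
\end{lem}

\begin{proof}
Write $a_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. There are at most $(e\alpha n/j)^j\le\exp(\sqrt{e\alpha nj})$ sets of size $j$. Apply Theorem \ref{thm:DS} to each of them with $t^2=2(\sqrt{e\alpha}+2)\sqrt{nj}$. Outside an event of probability at most $2me^{-2\sqrt n}$, we obtain
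\[
\Big|\,n^{-1/2}\Big\|\sum_{i\in S}\lambda_ig_i\Big\|-1\Big|\lesssim(|S|/n)^{1/4}
\]
for all $S$ and all unit vectors $\lambda\in\R^S$. For singletons this says that $|n^{-1/2}\|g_i\|-1|\lesssim n^{-1/4}$. Hence $|\,\|A_S^T\lambda\|-1|\lesssim(|S|/n)^{1/4}$. Since $|S|/n\le\alpha$, the same bound holds for $|\,\|A_S^T\lambda\|^2-1|$, which is \eqref{eq:rip}.
\end{proof}

The next lemma rests on the triangular truncation of a Gram matrix, a familiar device for Kaczmarz-type methods \cite{OZ}. In general this truncation costs a logarithmic factor. Under \eqref{eq:rip} it does not, whatever the order of the constraints.

\begin{lem}\label{lem:path}
Assume \eqref{eq:rip}. Let $V$ be a module of height at most $h+1$ in which each index labels at most $qs$ leaves. If $r$ is its residual vector at $x$, then
\[
\sum_\ell\ip{a_{i(\ell)}}{x_\ell-x}^2\lesssim\|r\|^2.
\]
\end{lem}

\begin{proof}
Consider a word $(i_1,\dots,i_N)$ of multiplicity at most $qs$. Write its Gram matrix $(\ip{a_{i_t}}{a_{i_u}})_{t,u}$ as $W_0+W_1$, where $W_0(t,u)$ equals one if $i_t=i_u$ and zero otherwise. The strictly lower triangular part of $W_0$ has norm at most $qs$.

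For a set $J$ of positions, let $S$ be the set of their labels. The principal submatrix of $W_1$ on $J$ equals $Z(A_SA_S^T-\Id)Z^T$, where $Z$ is the incidence matrix between positions and labels. Since $\|Z\|^2\le qs$, its norm is $\lesssim(|J|/n)^{1/4}$. For each $j\ge1$ with $2^{j-1}<N$, cut the positions into consecutive intervals of length $2^j$, the last one possibly incomplete. Within each interval, keep the entries of $W_1$ whose row is in the second half and whose column is in the first half. The resulting matrix has norm $\lesssim(2^j/n)^{1/4}$, and these matrices add up to the strictly lower triangular part of $W_1$.

Since $N\lesssim n$, summing over $j$ shows that the strictly lower triangular part of the Gram matrix has norm at most some $K\lesssim1$. If the positions are split into consecutive groups and the entries within each group are deleted, the norm is still at most $2K$.

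We now prove by induction that, for each submodule of height at most $j$, the square root of the sum in the lemma is at most $2Kj\|r\|$. For $j=0$ the sum vanishes. In a relaxation or a convex combination all constituents are evaluated at the same point, so the sums add up. In a composition $V_e\cdots V_1$, the factor $V_d$ is evaluated at $z_d:=V_{d-1}\cdots V_1(x)$. For a leaf $\ell$ of $V_d$, Lemma \ref{lem:module}(ii) gives
\[
\ip{a_{i(\ell)}}{x_\ell-x}=\ip{a_{i(\ell)}}{x_\ell-z_d}-\sum_{\ell'\text{ in }V_1,\dots,V_{d-1}}\ip{a_{i(\ell)}}{a_{i(\ell')}}\,\omega_{\ell'}r_{\ell'}.
\]
As vectors indexed by $\ell$, the first terms have norm at most $2K(j-1)\|r\|$ by induction, and the second terms have norm at most $2K\|r\|$ by the preceding paragraph.
\end{proof}

Put $R:=\rho+\rho/(1-\mu)$.

\begin{lem}\label{lem:error}
Assume \eqref{eq:rip}, and let $I_i\supset[-1,1]$ for each $i$. There is $K_1\lesssim1$ such that each $x$ with $\|x\|\le R\sqrt n$ satisfies
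\begin{equation}\label{eq:error}
d(x,C)\le K_1\Big(\sum_{i=1}^md(x,C_i)^2\Big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $z:=P_C(x)$. Since $C$ is a polyhedron, $x-z=A^T\lambda$, where $\lambda_i(t-\ip{a_i}z)\le0$ for all $t\in I_i$. Taking for $t$ the point of $I_i$ nearest to $\ip{a_i}x$, we get
\begin{equation}\label{eq:kkt}
d(x,C)^2=\sum_i\lambda_i\ip{a_i}{x-z}\le\sum_i|\lambda_i|\,d(x,C_i).
\end{equation}
So it suffices to show that $\|\lambda\|\lesssim d(x,C)$. Taking $t=\pm1$ gives $|\lambda_i|\le\lambda_i\ip{a_i}z$. Since $0\in C$, we have $\|z\|\le\|x\|$, and hence
\[
\|\lambda\|_1\le\ip{x-z}z\le R\sqrt n\,d(x,C).
\]
Let $j:=\lfloor n/(2K_0)^4\rfloor$. Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ consists of the $\min\{j,m\}$ entries of largest absolute value. Then $\|\lambda''\|\le\|\lambda\|_1/\sqrt j\lesssim d(x,C)$. By \eqref{eq:rip},
\[
\|\lambda'\|\le\sqrt2\,\|A^T\lambda'\|\le\sqrt2\,\big(d(x,C)+\|A\|\|\lambda''\|\big)\lesssim d(x,C).\qedhere
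\]
\end{proof}

\begin{thm}\label{thm:rate}
Assume \eqref{eq:rip} and $C\ne\emptyset$. Run Algorithm \ref{alg} with a GMSA scheme, and suppose that \eqref{eq:error} holds at each iterate $y^k$. Then the iterates converge to a point $y^\infty\in C$, and
\[
\|y^k-y^\infty\|+\|w^k-y^\infty\|\le K_2\big(d(x^0,C)+\beta_0\big)e^{-\gamma k}\qquad(k\ge0),
\]
where $K_2\ge1$ and $\gamma\in(0,1]$ depend only on $K_1$ and the parameters.
\end{thm}

\begin{proof}
Evaluate $V:=T_{k+s-1}\cdots T_k$ at $x:=y^k$. Each index $i$ labels some leaf $\ell$ of $V$, and $d(x,C_i)\le|r_\ell|+|\ip{a_i}{x_\ell-x}|$. By \eqref{eq:error} and Lemma \ref{lem:path}, $d(x,C)\lesssim K_1\|r\|$. Lemma \ref{lem:module}(i) with $z=P_C(x)$ now gives $d(V(x),C)\le\chi\,d(x,C)$, where $\chi\in(0,1)$ depends only on $K_1$ and the parameters. By nonexpansiveness,
\[
d(y^{k+s},C)\le\chi\,d(y^k,C)+\beta_0\mu^k/(1-\mu).
\]
Also $d(y^k,C)\le d(x^0,C)+B$ for all $k$. Choose $\gamma\in(0,1]$ with $e^{-\gamma}>\max\{\chi^{1/s},\mu\}$. It follows that $d(y^k,C)$ is at most a constant times $(d(x^0,C)+\beta_0)e^{-\gamma k}$. Finally, for each $j\ge k$, both $y^j$ and $w^j$ lie within distance $d(y^k,C)+\sum_{l\ge k}\beta_l$ of $P_C(y^k)$. This proves convergence to a point of $C$, together with the stated rate.
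\end{proof}

We also need to know that not many more than $n$ constraints can be almost tight at one point.

\begin{lem}\label{lem:tight}
Let the intervals $I_i\supset[-1,1]$ be nonrandom and let $\delta\in(0,1)$. There is $\eta>0$, depending only on $\delta$ and the parameters, with the following property. Outside an event of probability at most $e^{-n}$, if \eqref{eq:rip} holds, then for each $x$ with $\|x\|\le R\sqrt n$ there are at most $(1+\delta)n$ indices $i$ for which $\ip{a_i}x$ is within distance $\eta$ of an endpoint of $I_i$.
\end{lem}

\begin{proof}
Let $K$ be the bound on $\|A\|$ implied by \eqref{eq:rip}, and let $\eta\le1/8$. Choose a nonrandom net in the ball of radius $R\sqrt n$ with mesh $K^{-1}\eta\sqrt{\delta n/2}$. It can be taken to have at most $(K'/\eta)^n$ points, where $K'$ does not depend on $\eta$. If $x'$ is a net point nearest to $x$, then $|\ip{a_i}{x-x'}|>\eta$ for at most $\delta n/2$ indices. So if the conclusion fails at $x$, at least $(1+\delta/2)n$ of the numbers $\ip{a_i}{x'}$ are within $2\eta$ of an endpoint.

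For a fixed $x'\ne0$, the density of $\ip{a_i}{x'}$ is even and nonincreasing on $(0,\infty)$, and hence at most one outside $(-1/2,1/2)$. The endpoints have absolute value at least one. Thus each of the $m$ independent events in question has probability at most $8\eta$; for $x'=0$ they are impossible. The total probability of failure is at most
\[
(K'/\eta)^n\,2^{\alpha n}(8\eta)^{(1+\delta/2)n},
\]
which is at most $e^{-n}$ when $\eta$ is small enough.
\end{proof}

\section{The guarantee for the superiorization methodology}\label{sec:guarantee}

Put $g_k(c):=\ip c{y^k(c)-x^k}$. Superiorization succeeds at iteration $k$ when this number is negative. The following deterministic lemma connects it with traces. An \emph{active word up to time $k$} is the sequence of labels of some distinct leaves which are active in the evaluations $T_0(w^0),\dots,T_{k-1}(w^{k-1})$. Such a word has multiplicity at most $qk$.

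\begin{lem}\label{lem:divergence}
Fix the constraints, a GMSA scheme, $x^0$ and the step-sizes. Let $k\ge1$ and $\sigma\in\R$. Suppose that, for each $c$ with $\|c\|\le1$, each active word $\mathbf i$ up to time $k$ satisfies $\tr Q_{\mathbf i}\ge\sigma n$. Then, for each $t>0$,
\[
g_k(c)\le-\sigma\sum_{j<k}\beta_j+t
\]
for all $c\in\Sph$ outside a set of measure at most $\exp(-nt^2/(16B^2))$.
\end{lem}

\begin{proof}
The mapping $c\mapsto y^k(c)$ is $B$-Lipschitz and piecewise affine. More precisely, subdividing at each leaf in the order of evaluation, we cover the unit ball, up to a null set, by finitely many open polyhedra with the following property. On each of them, all points $x_\ell$ of the first $k$ iterations are affine in $c$, and each leaf is either always inactive or always active on the same side of its interval.

On such a polyhedron the derivative of $y^k$ is
\[
-\sum_{j<k}\beta_j\,J_{k-1}\cdots J_j,
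\]
where $J_j$ is obtained from the expression of $T_j$ by replacing each active leaf $\ell$ by $Q_{i(\ell)}$ and each inactive leaf by $\Id$. All relaxation parameters are at most one. Hence, after expanding, $J_{k-1}\cdots J_j$ is a convex combination of matrices $Q_{\mathbf i}$ with active words $\mathbf i$. It follows that $\operatorname{div}y^k\le-\sigma n\sum_{j<k}\beta_j$ almost everywhere in the unit ball.

The area of $\Sph$ is $n$ times the volume of the ball. So, by the divergence theorem, the mean of $g_k$ over $\Sph$ is at most $-\sigma\sum_{j<k}\beta_j$. Since $\|y^k(c)-x^k\|\le B$, the function $g_k$ is $2B$-Lipschitz on $\Sph$, and Theorem \ref{thm:conc} completes the proof.
\end{proof}

We can now prove our main result. The lower bound which we obtain for the traces decays with the number of iterations. The point of the proof is that it decays more slowly than the algorithm converges.

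\begin{thm}\label{thm:main}
Fix the parameters and two numbers $p,\theta>0$. There are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $m\le\alpha n$ and all nonrandom closed intervals $I_i\supset[-1,1]$.

With probability at least $1-e^{-\sqrt n}$, the normals $a_1,\dots,a_m$ have this property. Take any GMSA scheme in the sense of Definition \ref{def:scheme}, any $x^0$ with $\|x^0\|\le\rho\sqrt n$, and any step-sizes satisfying \eqref{eq:steps} with $n^{-p}\le\beta_0\le\rho\sqrt n$. Then the unperturbed and the superiorized iterates converge to points of $C$, and for all $c\in\Sph$ outside a set of measure at most $e^{-\sqrt n}$,
\begin{equation}\label{eq:main}
\ip c{y^k(c)}\le\ip c{x^k}-\kappa\beta_0\Big(\frac{\beta_0}{\rho\sqrt n}\Big)^\theta\qquad\text{for all }k\in\{1,2,\dots\}\cup\{\infty\}.
\end{equation}
\end{thm}

\begin{proof}
In this proof, constants may also depend on $p$ and $\theta$. Put $\tau:=\beta_0/(\rho\sqrt n)$, so that $n^{-p-1}\le\tau\le1$. Decreasing $\theta$ strengthens the assertion, so we may assume that $\theta\le1/(8(p+1))$. Then $\tau^\theta\ge n^{-1/8}$.

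Let $K_2$ and $\gamma$ be the constants of Theorem \ref{thm:rate} for the constant $K_1$ of Lemma \ref{lem:error}. Put $\delta:=\theta\gamma/(12q)$, and let $\eta$ be given by Lemma \ref{lem:tight}. With probability at least $1-e^{-\sqrt n}$, the conclusions of Theorem \ref{thm:trace} and of Lemmata \ref{lem:rip} and \ref{lem:tight} all hold. Fix such normals, and then any scheme, starting point and step-sizes as in the statement.

Let $\|c\|\le1$. Each $T_k$ is nonexpansive and fixes the origin, so $\|y^k\|\le\|x^0\|+B\le R\sqrt n$. Moreover, $d(x^0,C)+\beta_0\le2\rho\sqrt n$. By Lemma \ref{lem:error} and Theorem \ref{thm:rate}, the iterates converge to some $y^\infty\in C$, and
\begin{equation}\label{eq:tail}
\|y^k-y^\infty\|+\|w^k-y^\infty\|\le2K_2\rho\sqrt n\,e^{-\gamma k}.
\end{equation}

\emph{Step 1: Counting the active leaves.} Let $S_1$ be the set of indices $i$ for which $\ip{a_i}{y^\infty}$ is within $\eta$ of an endpoint of $I_i$. By Lemma \ref{lem:tight}, $|S_1|\le(1+\delta)n$. Since $y^\infty\in C$, each active leaf $\ell$ with $i(\ell)\notin S_1$ satisfies $|\ip{a_{i(\ell)}}{x_\ell-y^\infty}|>\eta$. On the other hand, for the evaluation $T_j(w^j)$, Lemma \ref{lem:path}, Lemma \ref{lem:module}(i) and \eqref{eq:tail} give
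\[
\sum_\ell\ip{a_{i(\ell)}}{x_\ell-y^\infty}^2\lesssim\|r\|^2+\|A(w^j-y^\infty)\|^2\lesssim\|w^j-y^\infty\|^2\lesssim ne^{-2\gamma j}.
\]
Summing over $j$, we see that the entire run has at most $K_3n$ active leaves with labels outside $S_1$, for a constant $K_3$.

\emph{Step 2: Bounding the traces.} Choose $S\subset S_1$ with $|S|=\min\{|S_1|,\lfloor(1-\delta)n\rfloor\}$. Then $|S_1\setminus S|\le3\delta n$, and each active word $\mathbf i$ up to time $k$ has $N_S\le K_3n+3\delta nqk$. Put $\kappa_0:=\delta e^{-2K_3}$. Using $1-1/n\ge e^{-2/n}$ and $6\delta q=\theta\gamma/2$ in \eqref{eq:trace}, we obtain
\begin{equation}\label{eq:slow}
\frac1n\tr Q_{\mathbf i}\ge\kappa_0e^{-\theta\gamma k/2}-K_*(qk)^6\sqrt{\frac{\log n}n}.
\end{equation}
The set $S$ depends on $c$, but this bound does not.

\emph{Step 3: The first iterations.} Let $k_*$ be the least positive integer with
\[
e^{-\gamma k_*/2}\le\frac{\kappa_0\tau}{64K_2},
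\]
and put $\sigma:=\kappa_0e^{-\theta\gamma k_*/2}$. By minimality, $k_*\lesssim\log n$ and $n^{-1/8}\le\tau^\theta\lesssim\sigma$. For large $n$ and all $k\le k_*$, the right-hand side of \eqref{eq:slow} is therefore at least $\sigma/2$. Apply Lemma \ref{lem:divergence} with $\sigma/2$ and $t=\sigma\beta_0/4$. We get
\begin{equation}\label{eq:early}
g_k(c)\le-\sigma\beta_0/4\qquad(1\le k\le k_*)
\end{equation}
for all $c\in\Sph$ outside a set of measure at most $k_*\exp(-n\sigma^2(1-\mu)^2/256)\le e^{-\sqrt n}$.

\emph{Step 4: The later iterations and the limit.} Let $k_*<k\le\infty$. Apply \eqref{eq:tail} to both runs, and recall that $\rho\sqrt n=\beta_0/\tau$ and $\theta\le1$. Then
\[
|g_k(c)-g_{k_*}(c)|\le\frac{8K_2\beta_0}\tau\,e^{-\gamma k_*}\le\frac{8K_2\beta_0}\tau\cdot\frac{\kappa_0\tau}{64K_2}\cdot\frac\sigma{\kappa_0}=\frac{\sigma\beta_0}8.
\]
Thus each $c$ satisfying \eqref{eq:early} has $g_k(c)\le-\sigma\beta_0/8$ for all $1\le k\le\infty$. Since $\tau^\theta\lesssim\sigma$, this proves \eqref{eq:main}.
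\end{proof}

\begin{rem}
The scheme, the starting point and the step-sizes may depend on the constraints in any way, but not on $c$. When $\beta_0$ is a fixed multiple of $\sqrt n$, the gain in \eqref{eq:main} is a fixed fraction of the total step length $B$. This is the largest possible order, because $|g_k(c)|\le B$.
\end{rem}

For underdetermined systems the fraction can be identified, and no assumption on the intervals is needed.

\begin{thm}\label{thm:under}
Fix the parameters, with $\alpha<1$, and $p>0$. For all sufficiently large $n$ and all $m\le\alpha n$, the normals have the following property with probability at least $1-e^{-\sqrt n}$. For any nonempty closed intervals $I_i$, the set $C$ is nonempty. For any GMSA scheme, any $x^0$ and any step-sizes satisfying \eqref{eq:steps} with $\beta_0\ge n^{-p}d(x^0,C)$, both runs converge to points of $C$, and
\[
\ip c{y^\infty(c)}\le\ip c{x^\infty}-\Big(1-\frac mn-n^{-1/8}\Big)B
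\]
for all $c\in\Sph$ outside a set of measure at most $e^{-\sqrt n}$. The fraction $1-m/n$ is asymptotically attained when all the intervals are single points.
\end{thm}

\begin{proof}
Write $a_i=g_i/\|g_i\|$ as before, and apply Theorem \ref{thm:DS} with $j=m$ and $t=(1-\sqrt\alpha)\sqrt n/2$. Outside an event of exponentially small probability, $\|g_i\|\le2\sqrt n$ for each $i$, and
\[
\|A^T\lambda\|\ge\tfrac14(1-\sqrt\alpha)\|\lambda\|\qquad(\lambda\in\R^m).
\]
Assume this inequality, together with \eqref{eq:rip} and \eqref{eq:trace}. Then $A$ is onto, so $C\ne\emptyset$. By \eqref{eq:kkt}, which is valid for arbitrary intervals, the bound \eqref{eq:error} holds on all of $\R^n$ with $K_1=4/(1-\sqrt\alpha)$. Theorem \ref{thm:rate} therefore applies.

Take $k:=\lceil(\log n)^2\rceil$. For large $n$, both $|g_\infty(c)-g_k(c)|$ and $\sum_{j\ge k}\beta_j$ are at most $B/n$. By \eqref{eq:trace} with $S=\{1,\dots,m\}$, the hypothesis of Lemma \ref{lem:divergence} holds with $\sigma=1-m/n-n^{-1/4}$. That lemma, with $t=n^{-1/5}B$, proves the inequality.

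If the intervals are single points, then $y^\infty-x^\infty\in\ker A$. By Lemma \ref{lem:module}(ii), the modules do not change the component of a point in $\ker A$. Hence $y^\infty-x^\infty=-BP_{\ker A}(c)$, and the gain equals $B\|P_{\ker A}(c)\|^2$. By Theorem \ref{thm:conc}, it concentrates around its mean $(1-m/n)B$.
\end{proof}

\section{Applications to projection methods and Dynamic String-Averaging}\label{sec:apps}

\begin{example}
Theorems \ref{thm:main} and \ref{thm:under} apply to the following methods.
\begin{enumerate}
\item The relaxation method of Agmon, Motzkin and Schoenberg \cite{Agmon,MS}, which is the basic algorithm in \cite{Censor}, with relaxation parameters in $[\varepsilon,1]$. Here $T_k$ is one sweep through the constraints, in an order which may change with $k$. We take $h=2$ and $q=s=1$.
\item The Dynamic String-Averaging Projection method \cite{CZ13} with weights at least $\varepsilon$, when each constraint occurs at least once and at most $q$ times in the strings of an iteration. We take $h=2$ and $s=1$. The strings may have length of order $n$.
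\item The GMSA algorithms of \cite{BC} with the inputs $U_1,\dots,U_m$, a bounded number of recursive steps, an $s$-intermittent control and relaxation parameters at most one, provided that each input occurs at most $q$ times in the written expression of each output operator.
\end{enumerate}
\end{example}

The randomness of the objective can be exchanged for that of the starting point.

\begin{cor}
In the setting of Theorem \ref{thm:main}, fix in advance the intervals, the scheme, the step-sizes and a vector $c\in\Sph$. Let $x^0$ be independent of the normals, with a rotation invariant law supported in the ball of radius $\rho\sqrt n$. Then \eqref{eq:main} holds with probability at least $1-2e^{-\sqrt n}$.
\end{cor}

\begin{proof}
Apply one independent, uniformly distributed orthogonal transformation to $c$, to $x^0$ and to all the normals. This does not affect \eqref{eq:main}. The transformed normals and starting point have their original joint law, and the transformed objective is uniform on $\Sph$ and independent of them. The result follows from Theorem \ref{thm:main} and Fubini's theorem.
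\end{proof}

In contrast, high dimension and a random objective are not enough by themselves.

\begin{example}[Failure for nonrandom normals]\label{ex:fail}
In $\R^2$, consider the half-planes $\ip{u_j}x\le1$, where
\[
u_1=(1,0),\qquad u_2=(1/2,\sqrt3/2),\qquad u_3=(-1/2,\sqrt3/2).
\]
Projecting onto them in this order gives
\[
(2,3\sqrt3)\mapsto(1,3\sqrt3)\mapsto(-1,\sqrt3)\mapsto u_3,
\]
with the residuals $1$, $4$ and $1$. The last point satisfies the first two constraints with slack at least $1/2$. Within distance $1/2$ of the starting point, the sweep is affine. Its linear part is the product of the projections onto the three lines $u_j^\perp$, which has norm $1/4$ and trace $-1/8$. In particular, the sweep maps this neighborhood to feasible points.

For even $n$, place a copy of this system in each of the $n/2$ coordinate planes of $\R^n$, and use cyclic projections. Then $m=3n/2$, $I_i=(-\infty,1]$ and $\|x^0\|\le4\sqrt n$. Take $\beta_k=33^{-k}/2$, and let $J$ be the direct sum of the linear parts, so that $\tr J=-n/16$. For each $c\in\Sph$, we have $x^\infty=x^1$ and $y^1=x^1-\beta_0Jc\in C$. The later iterations move $y^1$ by at most $\sum_{k\ge1}\beta_k=\beta_0/32$. Hence
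\[
g_\infty(c)\ge-\beta_0\ip c{Jc}-\beta_0/32.
\]
The mean of $-\ip c{Jc}$ is $1/16$. By Theorem \ref{thm:conc}, $g_\infty(c)\ge\beta_0/64$ outside a set of measure exponentially small in $n$. Thus superiorization is strictly harmful for almost all objectives, although every assumption of Theorem \ref{thm:main} other than the randomness of the normals is satisfied.
\end{example}

\begin{rem}
The constants in Theorem \ref{thm:main} deteriorate rapidly as $\alpha$ and $\rho$ grow, so the theorem is an asymptotic statement rather than a numerical prediction. Lemma \ref{lem:divergence} uses both the linearity of the objective and the upper bound of one on the relaxation parameters, and \eqref{eq:tail} uses the geometric decay of the step-sizes. We do not know whether the theorem extends to over-relaxed schemes or to arbitrary summable step-sizes, nor which nonlinear objectives admit a similar guarantee.
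\end{rem}

\end{document}
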